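\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[hidelinks]{hyperref}

\newcommand{\Dc}{\mathcal{D}}
\newcommand{\vs}{\mathcal{V}}
\newcommand{\es}{\mathcal{E}}
\newcommand{\gs}{\mathcal{G}}
\newcommand{\Ns}{\mathcal{N}}
\newcommand{\Us}{\mathcal{U}}
\newcommand{\Rs}{\mathcal{R}}
\newcommand{\Ws}{\mathcal{W}}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prob}[thm]{Problem}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{exmp}[thm]{Example}
\newtheorem{rmk}[thm]{Remark}

\title{\textbf{A Short Proof of the Convergence Bounds for\\
Asynchronous Adaptive Bellman--Ford}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Miller, Bianchi and D\"orfler bounded the convergence time of the asynchronous
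Adaptive Bellman--Ford algorithm on a finite directed graph with positive
weights, assuming that every node can reach a source and that every action
recurs within a bounded window. We give a short proof of their bounds, with the
same constants, by following one wrong value back to the initial state. Under
bounded noise that keeps the weights positive, the same argument gives their
error bounds for the agents' own estimates. For the communication buffers, their
error bounds omit one Write and one Read noise term. We prove the corrected
bounds and show that they can be attained.
\end{abstract}

\section{Introduction}
\label{sec:introduction}

Routers, mobile robots and sensors often have to learn their distance to a
destination by talking only to their neighbors. Such a network is described by a
finite directed graph $\gs=(\vs,\es)$ with weights $e_{ij}>0$ and a set of
sources $S\subsetneq\vs$. We write $\Ns(i)=\{j:(i,j)\in\es\}$.

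\begin{prob}
\label{prob:shortest}
For every agent $i\in\vs$, find the least total weight $d_i^*$ of a directed
path from $i$ to $S$.
\end{prob}

These distances obey Bellman's equations \cite{bellman}:
\begin{equation}
\label{eq:bellman}
d_i^*=0\quad(i\in S),\qquad
d_i^*=\min_{j\in\Ns(i)}\,(d_j^*+e_{ij})\quad(i\notin S).
\end{equation}
In the Adaptive Bellman--Ford (ABF) algorithm, each agent repeatedly evaluates
the right-hand side of \eqref{eq:bellman} on the latest values received from its
neighbors. The starting values are arbitrary, so they may be too large or too
small.

Asynchronous convergence of this iteration goes back to Bertsekas
\cite{bertsekas}; see also \cite[Ch.~6]{bt} and \cite{zhang}. Dolev, Israeli and
Moran \cite{dim} treated unit weights with read/write registers. For synchronous
execution, Mo, Dasgupta and Beal \cite{mo2019} obtained explicit convergence
times and error bounds under noise. Exponential input-to-state stability with
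delays on undirected graphs was shown in \cite{mo2023}. The closest work to this
paper is that of Miller, Bianchi and D\"orfler \cite{mbd}. Their main result is
that the convergence times of \cite{mo2019}, multiplied by an asynchrony measure
$P$, remain valid in a model with message buffers and race conditions.

The proof in \cite{mbd} runs forward in time and maintains invariants for three
kinds of buffer. Overestimates are handled by an induction with three
simultaneous hypotheses. Underestimates are handled by a four-case argument that
the smallest one never falls, followed by a three-stage argument that it rises.
Noise requires two auxiliary executions and a further induction to compare them
with the real one. Another standard route compares the asynchronous iteration
with the synchronous one \cite{btrate}, which must then be analyzed in its turn.

We argue backward from a single wrong value. Unless it is an initial value, it
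was computed from a value that is wrong in the same direction and at most $P$
steps older. An error at a late time therefore has a long chain of wrong
ancestors. But we can choose the chain so that it is short: for an overestimate
it runs along a shortest path, and for an underestimate it loses an edge weight
at each link.

\medskip
\textbf{Contributions:} We work in the model of \cite{mbd}, where every node can
reach $S$ and every action recurs within a bounded window.
\begin{itemize}
\item We prove the convergence bounds of \cite[Thms.~3.5, 3.6, Cor.~3.7]{mbd}
with their original hypotheses and constants. The schedule is examined once, in
a lemma that does not involve distances. Each bound then comes from iterating
one inequality. No invariant on the values in the network and no synchronous
convergence result is needed.
\item We show that the same proof covers bounded noise that keeps the weights
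positive, without auxiliary executions. It gives the robustness bounds of
\cite[Thm.~4.1]{mbd} for the agents' own estimates. For the communication
buffers that theorem is false as printed, and we prove it with the missing terms
restored.
\end{itemize}

Several ingredients are borrowed. Expanding a synchronous iterate along walks
that end in initial values is classical \cite[Sec.~4.1]{bt}. Chains of dependent
updates appear in \cite{dij,mo2021}, and a delay inequality is unrolled backward
in \cite{mo2023}. That information is renewed every $P$ steps is observed in
\cite{mbd}, following \cite{bertsekas}. Our two choices of ancestor, with their
one-step inequalities, correspond to the true and current constraining nodes of
\cite{mo2019,mbd}. The perturbed graphs $\gs^\pm$ and the comparison of their
distances come from the same two papers. What we add is the way these are
combined, which lets one lemma serve for both signs of error, for all buffers,
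and for noise.

Section~\ref{sec:preliminaries} recalls the model.
Sections~\ref{sec:convergence} and~\ref{sec:robustness} state the results
without and with noise. Section~\ref{sec:examples} gives a three-node graph on
which the convergence times and error bounds are attained, and
Section~\ref{sec:conclusion} concludes.
Appendices~\ref{app:lineage}--\ref{app:under} contain the whole proof of the
main result, and Appendix~\ref{app:robust} treats noise.

\section{Preliminaries}
\label{sec:preliminaries}

\subsection{Asynchronous Execution}

The state $D$ consists of an internal buffer $d_j$ for each node $j$, and an
outbox $m_{ij}$ and an inbox $d_{ij}$ for each edge $(i,j)$. The correct content
of all three is $d_j^*$, and $D^*$ denotes the state in which every buffer is
correct. Three actions change the state:
\begin{align*}
\text{Update}(i):&\quad d_i\leftarrow
\begin{cases}
\min_{j\in\Ns(i)}\,(d_{ij}+e_{ij}) & i\notin S,\\
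0 & i\in S,
\end{cases}\\
\text{Write}(i,j):&\quad m_{ij}\leftarrow d_j,\\
\text{Read}(i,j):&\quad d_{ij}\leftarrow m_{ij}.
\end{align*}
The entries of $D(0)$ are arbitrary in $\mathbb R\cup\{+\infty\}$. Step
$t=1,2,\dots$ executes a queue of distinct actions, one after another, and turns
$D(t-1)$ into $D(t)$. The order within a queue is arbitrary, which models race
conditions. Throughout, $t$ is a nonnegative integer.

\subsection{Assumptions}

We use the two assumptions of \cite{mbd}.
\begin{itemize}
\item[\textbf{A1}] Every node can reach $S$ along a directed path.
\item[\textbf{A2}] There are integers $P_\Us\ge1$ and $P_\Ws,P_\Rs\ge0$ such
that every Update occurs in any $P_\Us$ consecutive steps, every Write in any
$P_\Ws$ consecutive steps, and every Read in any $P_\Rs$ consecutive steps. The
value $P_\Ws=0$ means that every Write occurs in every step, after the Updates
and before the Reads. The value $P_\Rs=0$ means that every Read occurs in every
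step, after the Updates and Writes.
\end{itemize}
The asynchrony measure is $P\coloneqq P_\Us+P_\Ws+P_\Rs$.

\section{Finite-Time Convergence Bounds}
\label{sec:convergence}

\subsection{Overestimates and Underestimates}

With $k$ ranging over all buffers, the largest errors of each sign are
\begin{equation*}
\Delta^\pm(t)=\max\Big\{0,\ \max_k\ \pm\big([D(t)]_k-D_k^*\big)\Big\}.
\end{equation*}
We write $\Delta^\pm_\Us(t)$ when $k$ ranges over the internal buffers only. Let
\begin{equation*}
e_{\min}=\min_{(i,j)\in\es}e_{ij},\qquad
d^*_{\max}=\max_{i\in\vs}d_i^*,\qquad
D^{\min}(0)=\min\big\{[D(0)]_k:[D(0)]_k<D_k^*\big\},
\end{equation*}
with $\min\varnothing=\infty$.\footnote{This is $D^{\min}$ as defined in
\cite[App.~A]{mbd}. The variant in \cite[Eq.~(14)]{mbd} is never larger, so the
bounds below also hold with that variant.}

\subsection{Some Definitions}

\begin{defn}[\cite{mo2019,mbd}]
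The \emph{effective diameter} $\Dc(\gs)$ is the largest node count of a shortest
path from a node to $S$.
\end{defn}

To follow a value through the buffers, we attach to it the time at which it was
computed. This is bookkeeping only and does not change the algorithm.

\begin{defn}
\label{def:record}
Every buffer holds a \emph{record}, which has an agent, a value and a birth
time.
\begin{itemize}
\item At the start, each buffer $d_j$, $m_{ij}$ or $d_{ij}$ holds its own
\emph{initial} record of agent $j$, born at time $0$. Its value is the initial
content of that buffer.
\item Write and Read copy a record, keeping its birth time.
\item Update$(i)$ in step $b$ creates a record of agent $i$, born at time $b$,
whose value is the new $d_i$. If $i\notin S$, its \emph{parents} are the records
$y_j$ held by the inboxes $d_{ij}$, $j\in\Ns(i)$, at that moment.
\end{itemize}
A \emph{lineage} is a sequence of records $x_1,\dots,x_n$, $n\ge1$, in which
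each $x_{k+1}$ is a parent of $x_k$ and $x_n$ is initial.
\end{defn}

We use the same letter for a record and its value. A record $x$ of agent $i$ is
an \emph{overestimate} if $x>d_i^*$ and an \emph{underestimate} if $x<d_i^*$. A
non-initial record of a source equals $0$, so it is neither. A non-initial
record $x$ of an agent $i\notin S$ satisfies
\begin{subequations}
\begin{align}
x&\le y_j+e_{ij}\quad\text{for every }j\in\Ns(i),\label{eq:every}\\
x&\ge y_j+e_{ij}\quad\text{for some }j\in\Ns(i).\label{eq:some}
\end{align}
\end{subequations}

\subsection{Finite-Time Convergence Bounds}

The following lemma is the only place where the schedule enters.

\begin{lem}
\label{lem:lineage}
Assume A2. If $x_1,\dots,x_n$ is a lineage and some buffer of $D(t)$ holds
$x_1$, then $t<nP$.
\end{lem}
\begin{proof}
The proof is in Appendix~\ref{app:lineage}.
\end{proof}

It remains to find a short lineage for each wrong record. Inequality
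\eqref{eq:every} provides one for overestimates, and \eqref{eq:some} provides
one for underestimates.

\begin{thm}[{\cite[Thm.~3.5]{mbd}}]
\label{thm:over}
If A1 and A2 hold, then $\Delta^+(t)=0$ for all
$t\ge T_P^+\coloneqq P\,\Dc(\gs)$.
\end{thm}
\begin{proof}
The proof is in Appendix~\ref{app:over}.
\end{proof}

\begin{thm}[{\cite[Thm.~3.6]{mbd}}]
\label{thm:under}
If A1 and A2 hold, then $\Delta^-(t)=0$ for all
\begin{equation*}
t\ge T_P^-\coloneqq
P\left\lceil\frac{d^*_{\max}-D^{\min}(0)}{e_{\min}}\right\rceil,
\end{equation*}
where $\lceil-\infty\rceil=-\infty$.
\end{thm}
\begin{proof}
The proof is in Appendix~\ref{app:under}.
\end{proof}

\begin{cor}[{\cite[Cor.~3.7]{mbd}}]
If A1 and A2 hold, then $D(t)=D^*$ for all $t\ge\max(T_P^+,T_P^-)$. This
threshold equals $T_P^+$ when $D(0)$ contains no underestimate.
\end{cor}
\begin{proof}
Combine the two theorems. Without initial underestimates, $T_P^-=-\infty$.
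\end{proof}

\begin{rmk}
We do not use the monotonicity of $\Delta^\pm$ from \cite[Lem.~3.4]{mbd}, but it
is a by-product. By \eqref{eq:overstep} and \eqref{eq:understep} below, a newly
created wrong record has a parent whose error has the same sign and is at least
as large. Write and Read only copy errors. Hence no action increases $\Delta^+$
or $\Delta^-$.
\end{rmk}

\section{Robustness}
\label{sec:robustness}

Noise changes the numbers in the buffers, but not which record is copied where.
The argument of Section~\ref{sec:convergence} therefore applies again, with
different edge weights.

\subsection{Noise Model}

In the noisy algorithm, an Update at a source still returns $0$. The other
actions in step $t$ become
\begin{equation*}
d_i\leftarrow\min_{j\in\Ns(i)}\big(d_{ij}+e_{ij}+\epsilon^\Us_{ij}(t)\big),
\qquad
m_{ij}\leftarrow d_j+\epsilon^\Ws_{ij}(t),\qquad
d_{ij}\leftarrow m_{ij}+\epsilon^\Rs_{ij}(t).
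\end{equation*}
The next assumption is called A4 in \cite{mbd}.
\begin{itemize}
\item[\textbf{A3}] For each $X\in\{\Us,\Ws,\Rs\}$, all terms
$\epsilon^X_{ij}(t)$ lie in a bounded interval
$[\epsilon^X_{\min},\epsilon^X_{\max}]$ that contains $0$. With
$\epsilon_{\max}\coloneqq\sum_X\epsilon^X_{\max}$ and
$\epsilon_{\min}\coloneqq-\sum_X\epsilon^X_{\min}$, we have
$\epsilon_{\min}<e_{\min}$.
\end{itemize}

\subsection{Robustness Bounds}

Let $\gs^+$ and $\gs^-$ be $\gs$ with the positive weights
$e_{ij}+\epsilon_{\max}$ and $e_{ij}-\epsilon_{\min}$, respectively. Their
distances are written $d_i^*(\gs^\pm)$. The errors $\Delta^\pm$ and the number
$D^{\min}(0)$ still refer to $\gs$. Put
\begin{align*}
B^+&=(\Dc(\gs)-1)\,\epsilon_{\max}, &
T_\epsilon^+&=P\,\Dc(\gs^+),\\
B^-&=(\Dc(\gs^-)-1)\,\epsilon_{\min}, &
T_\epsilon^-&=P\left\lceil
\frac{d^*_{\max}(\gs^-)-D^{\min}(0)}{e_{\min}-\epsilon_{\min}}\right\rceil.
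\end{align*}

\begin{thm}
\label{thm:robust}
If A1--A3 hold, then the noisy algorithm satisfies
\begin{align*}
\Delta_\Us^+(t)&\le B^+, &
\Delta^+(t)&\le B^++\epsilon^\Ws_{\max}+\epsilon^\Rs_{\max}
&&\text{for all }t\ge T_\epsilon^+,\\
\Delta_\Us^-(t)&\le B^-, &
\Delta^-(t)&\le B^-+|\epsilon^\Ws_{\min}|+|\epsilon^\Rs_{\min}|
&&\text{for all }t\ge T_\epsilon^-.
\end{align*}
\end{thm}
\begin{proof}
The proof is in Appendix~\ref{app:robust}.
\end{proof}

\begin{rmk}
Theorem~4.1 of \cite{mbd} has the same times and the same $B^\pm$, but asserts
$\Delta^\pm(t)\le B^\pm$ over all buffers. Theorem~\ref{thm:robust} gives this
for the internal buffers, and for all buffers when there is no Write or Read
noise. In general the extra terms cannot be dropped or reduced, as
Example~\ref{ex:noise} shows.
\end{rmk}

\section{Examples}
\label{sec:examples}

Both examples use $\vs=\{1,2,3\}$, $S=\{1\}$ and the edges $(2,1)$, $(3,1)$,
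$(3,2)$, all of weight $1$. Here $d_2^*=d_3^*=1$ and
$\Dc(\gs)=\Dc(\gs^\pm)=2$.

\begin{exmp}[Convergence times]
Let $P_\Us=P_\Ws=P_\Rs=1$, so that $P=3$. Without noise, let every step execute
the queue
\begin{gather*}
\text{Update}(3),\ \text{Read}(3,2),\ \text{Write}(3,2),\
\text{Update}(2),\ \text{Read}(2,1),\ \text{Write}(2,1),\\
\text{Read}(3,1),\ \text{Write}(3,1),\ \text{Update}(1).
\end{gather*}
Start from $D^*$, except that $d_1(0)=c\in\{\frac12,-\frac12\}$. The record $c$
reaches $m_{21}$ in step $1$ and $d_{21}$ in step $2$. Its child $1+c$ is born
in $d_2$ in step $3$, and reaches $m_{32}$ in step $4$ and $d_{32}$ in step $5$.
So $D(5)$ holds a wrong record with a lineage of length $2$. Since $T_P^+=6$,
and $T_P^-=3\lceil 3/2\rceil=6$ for $c=-\frac12$, neither convergence bound can
be lowered in this instance.
\end{exmp}

\begin{exmp}[Error bounds]
\label{ex:noise}
Let the Update, Write and Read noises be constants $u,w,r$ allowed by A3, and
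put $\sigma=u+w+r>-1$. Under any schedule satisfying A2, the buffers settle at
values that include
\begin{equation*}
d_1=0,\qquad d_{21}=w+r,\qquad d_2=1+\sigma,\qquad d_{32}=1+\sigma+w+r.
\end{equation*}
At the upper endpoints of the noise intervals $\sigma=B^+$, and at the lower
endpoints $\sigma=-B^-$. So $d_2$ and $d_{32}$ attain all four bounds of
Theorem~\ref{thm:robust}. For instance, if the only noise is
$r=\epsilon^\Rs_{\max}=0.1$, then $B^+=0.1$ while $\Delta^+(t)=0.2$ for all
large $t$.
\end{exmp}

\section{Conclusion}
\label{sec:conclusion}

Under A1 and A2, each convergence bound of \cite{mbd} is a product of two
factors with separate causes. The factor $P$ bounds the lifetime of a record and
depends only on the schedule. The other factor bounds the length of a suitable
lineage and does not depend on the schedule. Noise satisfying A3 leaves the
first factor alone and changes only the weights that enter the second.

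\begin{thebibliography}{10}

\bibitem{bellman}
R.~Bellman, ``On a routing problem,'' \emph{Quarterly of Applied Mathematics},
vol.~16, pp.~87--90, 1958.

\bibitem{bertsekas}
D.~P. Bertsekas, ``Distributed dynamic programming,'' \emph{IEEE Transactions on
Automatic Control}, vol.~27, no.~3, pp.~610--616, 1982.

\bibitem{bt}
D.~P. Bertsekas and J.~N. Tsitsiklis, \emph{Parallel and Distributed
Computation: Numerical Methods}. Prentice Hall, 1989.

\bibitem{zhang}
Y.~Zhang and S.~Li, ``Perturbing consensus for complexity: A finite-time
discrete biased min-consensus under time-delay and asynchronism,''
\emph{Automatica}, vol.~85, 2017.

\bibitem{dim}
S.~Dolev, A.~Israeli, and S.~Moran, ``Self-stabilization of dynamic systems
assuming only read/write atomicity,'' \emph{Distributed Computing}, vol.~7,
pp.~3--16, 1993.

\bibitem{mo2019}
Y.~Mo, S.~Dasgupta, and J.~Beal, ``Robustness of the adaptive Bellman--Ford
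algorithm: Global stability and ultimate bounds,'' \emph{IEEE Transactions on
Automatic Control}, vol.~64, no.~10, 2019.

\bibitem{mo2023}
Y.~Mo, W.~Yu, H.~Hou, and S.~Dasgupta, ``Razumikhin-type ISS Lyapunov function
and small gain theorem for discrete time time-delay systems with application to
a biased min-consensus protocol,'' arXiv:2310.03347, 2023.

\bibitem{mbd}
J.~Miller, M.~Bianchi, and F.~D\"orfler, ``Convergence and robustness bounds for
distributed asynchronous shortest-path,'' arXiv:2507.07263, 2025.

\bibitem{btrate}
D.~P. Bertsekas and J.~N. Tsitsiklis, ``Convergence rate and termination of
asynchronous iterative algorithms,'' in \emph{Proceedings of the International
Conference on Supercomputing}, 1989.

\bibitem{dij}
S.~Devismes, D.~Ilcinkas, and C.~Johnen, ``Self-stabilizing disconnected
components detection and rooted shortest-path tree maintenance in polynomial
steps,'' arXiv:1703.03315, 2017.

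\bibitem{mo2021}
Y.~Mo, S.~Dasgupta, and J.~Beal, ``Stability and resilience of distributed
information spreading in aggregate computing,'' arXiv:2102.10319, 2021.

\end{thebibliography}

\appendix

\section{Proof of Lemma~\ref{lem:lineage}: Length of a Lineage}
\label{app:lineage}

Fix $b\ge0$ and a node $j$. By A2, an Update$(j)$ occurs in one of the steps
$b+1,\dots,b+P_\Us$. For each edge $(i,j)$, it is followed by a Write$(i,j)$ no
later than step $b+P_\Us+P_\Ws$, and then by a Read$(i,j)$ no later than step
$b+P$. (When a window is $0$, the action follows within the same step.) From
these three actions onward, $d_j$, $m_{ij}$ and $d_{ij}$ respectively hold only
records born after time $b$. So a record born at time $b$ is gone for good by
the end of step $b+P$.

Let $b_k$ be the birth time of $x_k$. Since $x_1$ is present at the end of step
$t$, we have $t<b_1+P$. Since $x_{k+1}$ is present during step $b_k$, we have
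$b_k\le b_{k+1}+P$. As $b_n=0$, it follows that $t<nP$. \qed

\section{Proof of Theorem~\ref{thm:over}: Overestimates}
\label{app:over}

Suppose that $D(t)$ holds an overestimate $x_1$, and fix a shortest path from
its agent to $S$. Let $x$ be a non-initial overestimate of an agent $i$ on this
path. Then $i\notin S$, so the path has a next node $j$, and
$d_i^*=e_{ij}+d_j^*$. By \eqref{eq:every}, the parent $y_j$ is again an
overestimate:
\begin{equation}
\label{eq:overstep}
y_j-d_j^*\ \ge\ x-e_{ij}-d_j^*\ =\ x-d_i^*\ >\ 0.
\end{equation}
Starting from $x_1$, follow these parents along the path. We meet an initial
record, at the latest on the last node. This gives a lineage of length
$n\le\Dc(\gs)$, and Lemma~\ref{lem:lineage} yields $t<P\,\Dc(\gs)$. \qed

\section{Proof of Theorem~\ref{thm:under}: Underestimates}
\label{app:under}

Suppose that $D(t)$ holds an underestimate $x_1$. Let $x$ be a non-initial
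underestimate of an agent $i$. Then $i\notin S$, and \eqref{eq:some} gives a
parent $y_j\le x-e_{ij}\le x-e_{\min}$. By \eqref{eq:bellman}, it is again an
underestimate:
\begin{equation}
\label{eq:understep}
d_j^*-y_j\ \ge\ d_j^*+e_{ij}-x\ \ge\ d_i^*-x\ >\ 0.
\end{equation}
Starting from $x_1$, follow these parents. Each was created before its child,
and only finitely many actions have occurred, so we reach an initial
underestimate $x_n$. Thus
\begin{equation*}
D^{\min}(0)\ \le\ x_n\ \le\ x_1-(n-1)e_{\min}\ <\ d^*_{\max}-(n-1)e_{\min}.
\end{equation*}
The integer $n-1$ is therefore strictly less than
$(d^*_{\max}-D^{\min}(0))/e_{\min}$, so $n$ is at most the ceiling of this
number. Lemma~\ref{lem:lineage} yields $t<nP\le T_P^-$. \qed

\section{Proof of Theorem~\ref{thm:robust}: Robustness Bounds}
\label{app:robust}

Keep Definition~\ref{def:record}, so that the value of a record is fixed at its
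birth. Lemma~\ref{lem:lineage} does not involve values and still holds. The
number in an internal buffer equals the value of its record. The number in an
outbox or inbox is the value of its record plus at most one Write noise term and
at most one Read noise term. Since every noise interval contains $0$, an Update
at $i\notin S$ creates a record
\begin{equation*}
x=\min_{j\in\Ns(i)}\,(y_j+e_{ij}+\eta_j)
\qquad\text{with}\quad-\epsilon_{\min}\le\eta_j\le\epsilon_{\max}.
\end{equation*}
Hence \eqref{eq:every} holds with the weights of $\gs^+$, and \eqref{eq:some}
holds with the weights of $\gs^-$.

Apart from the fact that sources return $0$, Appendix~\ref{app:over} uses the
Update rule only through \eqref{eq:every}, and Appendix~\ref{app:under} only
through \eqref{eq:some}. Apply the first to $\gs^+$ and the second to $\gs^-$.
In the second, $D^{\min}(0)\le x_n$ remains true, because an underestimate for
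$\gs^-$ is also one for $\gs$. So every record $x$ of agent $i$ held in $D(t)$
satisfies
\begin{equation*}
x\le d_i^*(\gs^+)\quad\text{if }t\ge T_\epsilon^+,\qquad\qquad
x\ge d_i^*(\gs^-)\quad\text{if }t\ge T_\epsilon^-.
\end{equation*}
A shortest path from $i$ in $\gs$ has at most $\Dc(\gs)-1$ edges, and measuring
it in $\gs^+$ gives $d_i^*(\gs^+)\le d_i^*+B^+$. Likewise, measuring a shortest
path of $\gs^-$ in $\gs$ gives $d_i^*\le d_i^*(\gs^-)+B^-$. This proves the
bounds on $\Delta_\Us^\pm$. Adding at most one Write and one Read noise term
proves those on $\Delta^\pm$. \qed

\end{document}
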